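# A short proof of the sliding mode theorem for the Hodgkin–Huxley model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavaterra, Enăchescu and Marinoschi proved that the Hodgkin–Huxley system on a bounded fiber with sealed ends has a unique solution under a relay feedback current. They also proved that, for a large enough gain, the potential equals a prescribed target after an explicit time. Here the initial potential is in $H^1$, and the initial gating variables are continuous and lie in their invariant ranges. The target $v^*$ satisfies the boundary conditions and, for the second assertion, has bounded derivatives $v^*_t$ and $v^*_{xx}$. We give a shorter and more elementary proof of the whole theorem. The currents are delayed in time, so that only the linear heat equation has to be solved. One maximum principle then yields the a priori bound, the convergence as the delay vanishes, the uniqueness and the sliding mode. No fixed point theorem, compact embedding or theory of maximal monotone operators is used.

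MSC2020 Subject classification: 35K57, 35B50, 35R70, 93B12, 92C30

## 1. Introduction

Hodgkin and Huxley [7] described the action potential of a nerve fiber by a diffusion equation for the membrane potential, coupled with three kinetic equations for the ionic channels. The solvability of the uncontrolled equations is classical (see, e.g., [5], [11]). The model can fire repetitively, and it is natural to look for a feedback current that suppresses this behavior.

A sliding mode control is a discontinuous feedback that brings the state to a given manifold in finite time and holds it there. Such controls were studied for a phase-field system by Barbu, Colli, Gilardi, Marinoschi and Rocca [1]. The Hodgkin–Huxley system was treated by Cavaterra, Enăchescu and Marinoschi [3], whose main result is the subject of this note.

In $Q=(0,T)\times(0,L)$ the model is
$$
\begin{aligned}
C_Mv_t&=\delta v_{xx}-g_Kn^4(v-V_K)-g_{Na}m^3h(v-V_{Na})-g_l(v-V_l)+I_C,\\
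k_t&=\alpha_k(v)(1-k)-\beta_k(v)k,\qquad k=n,m,h.
\end{aligned}\tag{1.1}
$$
The unknowns are the potential $v$ and the gating variables $n,m,h$. The constants $C_M,\delta,g_K,g_{Na},g_l$ are positive, $V_K,V_{Na},V_l$ are real, and the rates $\alpha_k,\beta_k$ are smooth and positive. For a target $v^*(t,x)$ and a gain $\rho>0$, the applied current is
$$
I_C\in-\rho\operatorname{sign}(v-v^*),\qquad \operatorname{sign}r=\{r/|r|\}\ \text{ if } r\ne0,\qquad \operatorname{sign}0=[-1,1].\tag{1.2}
$$
Dividing by $C_M$, we may take $C_M=1$, as is done in [3]. The closed loop is then of the form
$$
v_t-\delta v_{xx}+f_1(w)v+\rho\operatorname{sign}(v-v^*)\ni f_2(w)\quad\text{in }Q,\tag{1.3}
$$
$$
w^k_t=-h_1^k(v)w^k+h_2^k(v)\quad\text{in }Q,\qquad k=1,\dots,N,\tag{1.4}
$$
$$
v_x(t,0)=v_x(t,L)=0,\qquad v(0)=v_0,\qquad w(0)=w_0.\tag{1.5}
$$
For (1.1) one has $w=(n,m,h)$, $h_1^k=\alpha_k+\beta_k$, $h_2^k=\alpha_k$, and
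$$
f_1=g_Kn^4+g_{Na}m^3h+g_l,\qquad f_2=g_KV_Kn^4+g_{Na}V_{Na}m^3h+g_lV_l.
$$

Theorem 3.1 of [3] gives existence, uniqueness, regularity and the sliding mode for this system, under hypotheses recalled in Section 3. Its proof, the only one we know in the literature, replaces the relay by its Yosida approximation. The regularized system is solved by Lions' theorem, two energy estimates and a contraction argument. The limit is taken by the Aubin–Lions and Arzelà–Ascoli theorems and the closedness of maximal monotone graphs. Uniqueness and the sliding mode need separate computations. One could instead quote the theory of maximal monotone evolution equations [2], as is done for abstract sliding problems in [8]. That moves the treatment of the relay into the quoted theorem and leaves the locally Lipschitz coupling still to be handled.

Our proof rests on the following observation. Let two potentials be governed by relays that read them with errors whose sum is at most $\varepsilon$. Wherever the potentials differ by more than $\varepsilon$, the two readings are correctly ordered, so the relays cannot push the potentials further apart. By the maximum principle the potentials remain $O(\varepsilon)$ apart. For $\varepsilon=0$ this is uniqueness. If the errors come from a time delay, it shows that the delayed solutions form a Cauchy family, and these solutions are obtained from the linear heat equation alone.

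The ingredients have classical origins. Approximation by delay goes back to Tonelli [12]; see [4] for a use in partial differential equations. Viewing a discontinuous feedback through vanishing measurement errors is an idea of Hermes [6], related to Utkin's regularization of sliding motions [13]. The need for a Cauchy property when existence is to be deduced from regularized motions is stressed in [8]. Our hypotheses on the memory term are of the kind used for Volterra functional equations [10], and Lemma 2.1 is Stampacchia's truncation argument. The barrier in Theorem 2.2 comes from [1] and [3], and formula (3.4) is also used in [3]. What we add is the use of the single estimate (2.4) in place of the whole existence and uniqueness argument of [3].

Section 2 treats one equation with memory. Section 3 reduces the complete system to it. Section 4, which is not needed for the proof, comments on the approximation used in the simulations of [3].

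**Notation.** Let $H=L^2(0,L)$, $V=H^1(0,L)$, $W=\{y\in H^2(0,L);\ y_x(0)=y_x(L)=0\}$, and
$$
X=H^1(0,T;H)\cap L^2(0,T;W),\qquad Py=y_t-\delta y_{xx}.
$$
The norm of $L^\infty(0,L)$ or $L^\infty(Q)$ is $\|\cdot\|_\infty$. For $y\in C(\overline Q)$ we set
$$
\|y\|_t=\max_{[0,t]\times[0,L]}|y|,
$$
which is continuous and nondecreasing in $t$. The symbol $\operatorname{sgn}$ denotes the single-valued sign, with $\operatorname{sgn}0=0$.

The only result on partial differential equations that we quote is the $L^2$ theory of the heat equation, which follows from expansion in cosines (see also [9]). The Hilbert space $X$ embeds continuously in $C([0,T];V)\subset C(\overline Q)$. For $g\in L^2(Q)$ and $y_0\in V$ there is exactly one $y\in X$ with $Py=g$ and $y(0)=y_0$, and
$$
\|y\|_X\le C\big(\|y_0\|_V+\|g\|_{L^2(Q)}\big).\tag{1.6}
$$
For $y\in X$, the difference $z=y(t)-y(s)$ satisfies $\|z\|_H\le|t-s|^{1/2}\|y_t\|_{L^2(Q)}$ and $\|z\|_V\le C\|y\|_X$. The elementary inequality $\|z\|_\infty^2\le C\|z\|_H\|z\|_V$ therefore gives
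$$
\|y(t)-y(s)\|_\infty\le C\|y\|_X\,|t-s|^{1/4}.\tag{1.7}
$$

## 2. The simplified problem

We first study the single inclusion
$$
Pv+\rho\operatorname{sign}(v-v^*)\ni F[v]\quad\text{in }Q,\qquad v(0)=v_0,\tag{2.1}
$$
where $\rho>0$ and $F:C(\overline Q)\to C(\overline Q)$. We assume:

(i) there is $c>0$ such that $\|F[u]\|_t\le c(1+\|u\|_t)$ for all $u$ and all $t\in[0,T]$;

(ii) for each $R>0$ there is $\Lambda_R>0$ such that, whenever $\|u\|_T,\|\bar u\|_T\le R$,
$$
\|F[u]-F[\bar u]\|_t\le\Lambda_R\|u-\bar u\|_t\quad\text{for all }t\in[0,T];
$$

(iii) $v_0\in V$ and $v^*\in X$.

By (ii), the values of $F[u]$ up to time $t$ depend only on those of $u$ up to time $t$.

**Definition 2.1.** A function $v\in X$ is *driven by* $u\in C(\overline Q)$ if $v(0)=v_0$ and, for some measurable $\zeta$,
$$
Pv=F[u]-\rho\zeta,\qquad\zeta\in\operatorname{sign}(u-v^*)\qquad\text{a.e. in }Q.\tag{2.2}
$$
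A *solution* of (2.1) is a function driven by itself.

**Lemma 2.1.** *Let $y\in X$, and let $q:[0,T]\to[0,\infty)$ be Lipschitz with $\|y(0)\|_\infty\le q(0)$. If*
$$
\operatorname{sgn}(y)\,Py\le q'\quad\text{a.e. on }\{|y|>q\},\tag{2.3}
$$
*then $|y|\le q$ on $\overline Q$.*

**Proof.** Let $z=(y-q)^+$. Then $z(0)=0$, and $y>q\ge0$ wherever $z>0$. Integration by parts and (2.3) give, for a.e. $t$,
$$
\frac12\frac{d}{dt}\|z\|_H^2+\delta\|z_x\|_H^2=\int_0^L(Py-q')\,z\,dx\le0.
$$
Hence $z=0$, that is, $y\le q$. The same argument applies to $-y$. $\square$

**Theorem 2.1.** *Under* (i)–(iii)*, problem* (2.1) *has exactly one solution.*

**Proof.** *Step 1: stability and uniqueness.* For $j=1,2$, let $v_j$ be driven by $u_j$, with selection $\zeta_j$ and $\|u_j\|_T\le R$. We claim that
$$
\|v_1-v_2\|_T\le2\varepsilon\,e^{\Lambda_RT},\qquad\text{where }\ \varepsilon=\|u_1-v_1\|_T+\|u_2-v_2\|_T.\tag{2.4}
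$$
Put $y=v_1-v_2$, so that $|(u_1-u_2)-y|\le\varepsilon$. On the set $\{|y|>\varepsilon\}$, the difference $u_1-u_2$ is nonzero and has the sign of $y$. Since the relay is nondecreasing, $\operatorname{sgn}(y)(\zeta_1-\zeta_2)\ge0$ a.e. on this set. Hence, a.e. on the same set,
$$
\operatorname{sgn}(y)\,Py\le|F[u_1]-F[u_2]|\le\Lambda_R(\|y\|_t+\varepsilon).
$$
Lemma 2.1 applies with the nondecreasing function
$$
q(t)=\varepsilon+\Lambda_R\int_0^t(\|y\|_s+\varepsilon)\,ds
$$
and yields $\|y\|_t\le q(t)$. Gronwall's lemma for $\|y\|_t+\varepsilon$ gives (2.4). For two solutions we have $\varepsilon=0$, which proves uniqueness.

*Step 2: the delayed problem.* For $\tau>0$ define $v_\tau\in X$ by
$$
Pv_\tau=F[u_\tau]-\rho\operatorname{sgn}(u_\tau-v^*),\qquad v_\tau(0)=v_0,\qquad u_\tau(t)=v_\tau\big((t-\tau)^+\big).\tag{2.5}
$$
This is a finite recursion. Suppose that $v_\tau$ is known up to time $j\tau<T$, as it is for $j=0$. Then $u_\tau$ is known up to time $\min\{(j+1)\tau,T\}$. So is the right-hand side of the equation, which is bounded and measurable. Solving the linear heat equation extends $v_\tau$ up to that time.

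By construction $v_\tau$ is driven by $u_\tau$, and $\|u_\tau\|_t\le\|v_\tau\|_t$. By (i), $|Pv_\tau|\le\rho+c+c\|v_\tau\|_t$. Lemma 2.1, with $q$ equal to the right-hand side below, gives
$$
\|v_\tau\|_t\le\|v_0\|_\infty+\int_0^t\big(\rho+c+c\|v_\tau\|_s\big)\,ds.
$$
By Gronwall's lemma, $\|u_\tau\|_T\le\|v_\tau\|_T\le R$ with $R$ independent of $\tau$. Thus $Pv_\tau$ is bounded in $L^\infty(Q)$, and $v_\tau$ is bounded in $X$ by (1.6). By (1.7), with $C$ independent of $\tau$,
$$
\|u_\tau-v_\tau\|_T\le C\tau^{1/4}.\tag{2.6}
$$

*Step 3: the limit.* Estimates (2.4) and (2.6) give
$$
\|v_\tau-v_\sigma\|_T\le C(\tau^{1/4}+\sigma^{1/4}).
$$
So $v_\tau$ and $u_\tau$ converge uniformly, as $\tau\to0$, to a function $v$ with $v(0)=v_0$. By (ii), $F[u_\tau]\to F[v]$ uniformly. Since $v_\tau$ is bounded in the Hilbert space $X$, we also have $v\in X$ and $v_\tau\to v$ weakly in $X$. Therefore
$$
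\operatorname{sgn}(u_\tau-v^*)=\frac{F[u_\tau]-Pv_\tau}{\rho}\ \longrightarrow\ \zeta:=\frac{F[v]-Pv}{\rho}\quad\text{weakly in }L^2(Q),
$$
and in particular $|\zeta|\le1$ a.e. At each point where $v\ne v^*$, the left-hand side equals $\operatorname{sgn}(v-v^*)$ for all small $\tau$. By dominated convergence, $\zeta=\operatorname{sgn}(v-v^*)$ a.e. on $\{v\ne v^*\}$. Hence $\zeta\in\operatorname{sign}(v-v^*)$ a.e., and $v$ is a solution. $\square$

The sliding mode follows from the same lemma.

**Theorem 2.2.** *Assume* (i)–(iii)*, and let $q_0=\|v_0-v^*(0)\|_\infty$. Suppose that, for some constant $A_0<\rho$ and all $u\in C(\overline Q)$,*
$$
\operatorname{sgn}(u-v^*)\,\big(F[u]-Pv^*\big)\le A_0\quad\text{a.e. in }Q.\tag{2.7}
$$
*Then the solution of* (2.1) *satisfies*
$$
|v(t,x)-v^*(t,x)|\le q(t):=\big(q_0-(\rho-A_0)t\big)^+\quad\text{on }\overline Q.\tag{2.8}
$$

**Proof.** Let $p=v-v^*\in X$. On $\{|p|>q\}$ we have $p\neq0$, so the relay takes the value $\operatorname{sgn}p$. By (2.7), $\operatorname{sgn}(p)\,Pp\le A_0-\rho\le q'$ a.e. on this set, and Lemma 2.1 applies. $\square$

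## 3. The complete system

We return to (1.3)–(1.5), with any number $N$ of gating variables, and assume:

(i)$_1$ $f_1,f_2:\mathbb R^N\to\mathbb R$ and $h_1^k,h_2^k:\mathbb R\to\mathbb R$ are locally Lipschitz;

(ii)$_1$ there are numbers $M_k>0$ such that $0\le h_2^k\le M_kh_1^k$ on $\mathbb R$, and $f_1\ge0$ on the box $B=\prod_k[0,M_k]$;

(iii)$_1$ $v_0\in V$ and $w_0\in C([0,L];B)$;

(iv)$_1$ $v^*\in X$.

These conditions follow from those of [3]. There $h_i^k>0$, $M_k=\sup h_2^k/h_1^k$, $f_1\ge a>0$ everywhere, and $v^*\in W^{1,\infty}(0,T;H)\cap L^\infty(0,T;W)$. (We read the three bounds in [3, (3.5)], all printed as $n_M$, as the respective suprema $n_M,m_M,h_M$.) The model (1.1) satisfies (i)$_1$ and (ii)$_1$ with $M_k=1$.

The notion of solution is that of [3].

**Definition 3.1.** A *solution* of (1.3)–(1.5) is a pair $(v,w)$ with
$$
v\in H^1(0,T;H)\cap L^2(0,T;V)\cap L^\infty(Q),\qquad w^k\in H^1(0,T;H)\cap L^\infty(Q),
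$$
which takes the initial values $(v_0,w_0)$, satisfies (1.4) a.e., and satisfies
$$
\int_Q\big(v_t\psi+\delta v_x\psi_x+f_1(w)v\psi+\rho\zeta\psi\big)=\int_Qf_2(w)\psi\quad\text{for all }\psi\in L^2(0,T;V)\tag{3.1}
$$
for some measurable $\zeta$ with $\zeta\in\operatorname{sign}(v-v^*)$ a.e.

**Theorem 3.1.** *Assume* (i)$_1$–(iv)$_1$*. For every $\rho>0$, problem* (1.3)–(1.5) *has exactly one solution. Its component $w$ takes values in $B$, and*
$$
v\in C([0,T];V)\cap L^2(0,T;W),\qquad w^k\in C^1([0,T];C[0,L]).
$$
*Suppose in addition that $v_t^*,v_{xx}^*\in L^\infty(Q)$. Let $f_{iM}$ be any upper bound for $|f_i|$ on $B$, and set*
$$
A_0=\|v_t^*\|_\infty+\delta\|v_{xx}^*\|_\infty+f_{1M}\|v^*\|_\infty+f_{2M},\qquad q_0=\|v_0-v^*(0)\|_\infty.\tag{3.2}
$$
*If $\rho>A_0+q_0/T$, then $T_0:=q_0/(\rho-A_0)<T$ and*
$$
v(t,x)=v^*(t,x)\quad\text{for all }(t,x)\in[T_0,T]\times[0,L].\tag{3.3}
$$

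For $N=3$ this contains Theorem 3.1 of [3], and for $N=1$ it contains Theorems 2.1 and 2.2 of [3]. Indeed, the sliding mode is asserted there from the time $T^*$ on, where
$$
A=A_0+f_{1M}\|v_0-v^*\|_\infty,\qquad\rho>A+\frac{\|v_0-v^*\|_\infty}{T},\qquad T^*=\frac{\|v_0-v^*\|_\infty}{\rho-A}.
$$
The bounds used there are $f_{iM}=|f_i(0)|+L_{f_i}\sum_kM_k$, with $L_{f_i}$ a Lipschitz constant of $f_i$ on $B$ (cf. [3, (2.24)]). This condition on $\rho$ forces $v_t^*$ and $v_{xx}^*$ to be bounded. Since $A\ge A_0$ and $\|v_0-v^*\|_\infty\ge q_0$, it implies our condition, and $T_0\le T^*$.

**Proof.** *Elimination of the gating variables.* For $u\in C(\overline Q)$, let $G[u]$ be the solution of the linear equations (1.4), with $u$ in place of $v$ and initial value $w_0$. Dropping the index $k$, each component is
$$
w=\frac1E\Big(w_0+\int_0^tE\,h_2(u)\,ds\Big),\qquad E=\exp\int_0^th_1(u)\,ds.\tag{3.4}
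$$
Thus $w$ and $w_t$ are continuous on $\overline Q$. From $0\le Eh_2(u)\le ME_t$ we get $0\le Ew\le M+M(E-1)=ME$. So $G[u]$ takes values in $B$.

Let $\|u\|_T,\|\bar u\|_T\le R$, and let $\bar w$ be the corresponding component of $G[\bar u]$. Then $z=w-\bar w$ satisfies
$$
z_t+h_1(u)z=h_2(u)-h_2(\bar u)-\big(h_1(u)-h_1(\bar u)\big)\bar w,\qquad z(0)=0.
$$
The right-hand side is at most $C_R|u-\bar u|$ in modulus, and $h_1\ge0$. Hence $\|z\|_t\le C_RT\|u-\bar u\|_t$. As $f_1$ and $f_2$ are bounded and Lipschitz on $B$, the map
$$
F[u]=f_2(G[u])-f_1(G[u])\,u\tag{3.5}
$$
satisfies (i) and (ii).

*Existence and uniqueness.* Let $v\in X$ be given by Theorem 2.1 for this $F$. Then $(v,G[v])$ is a solution in the sense of Definition 3.1, with the stated regularity.

Conversely, let $(v,w)$ be any solution, and put $g=f_2(w)-f_1(w)v-\rho\zeta-v_t\in L^2(Q)$. By (3.1), for a.e. $t$,
$$
\delta\int_0^Lv_x\psi_x\,dx=\int_0^Lg\psi\,dx\quad\text{for all }\psi\in V.
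$$
This means that $v(t)\in W$ and $-\delta v_{xx}=g$, so $v\in X\subset C(\overline Q)$. For a.e. $x$, the function $w(\cdot,x)$ is absolutely continuous and solves the linear equations (1.4), so $w=G[v]$. Therefore $v$ solves (2.1), and Theorem 2.1 gives uniqueness.

*Sliding mode.* For every $u\in C(\overline Q)$,
$$
F[u]-Pv^*=-f_1(G[u])(u-v^*)+\big[f_2(G[u])-f_1(G[u])v^*-Pv^*\big].
$$
The first term becomes nonpositive when multiplied by $\operatorname{sgn}(u-v^*)$, and the bracket is at most $A_0$ in modulus. Thus (2.7) holds, and (3.3) follows from (2.8). $\square$

## 4. A remark on numerical simulations

The simulations in [3] replace the relay by the saturation
$$
\operatorname{sign}_\varepsilon r=\frac{r}{\max\{|r|,\varepsilon\}},\qquad\varepsilon>0.
$$
Lemma 2.1 shows how much of the sliding mode survives this change, before any discretization. Assume all the hypotheses of Theorem 3.1, including $\rho>A_0+q_0/T$. With $F$ as in (3.5), let $v^\varepsilon\in X$ satisfy
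$$
Pv^\varepsilon+\rho\operatorname{sign}_\varepsilon(v^\varepsilon-v^*)=F[v^\varepsilon],\qquad v^\varepsilon(0)=v_0.
$$
Put $p=v^\varepsilon-v^*$ and take $q$ from (2.8). On $\{|p|>q+\varepsilon\}$ we have $\operatorname{sign}_\varepsilon p=\operatorname{sgn}p$, so (2.7) gives $\operatorname{sgn}(p)\,Pp\le A_0-\rho\le q'$ a.e. there. Lemma 2.1, applied with $q+\varepsilon$, yields
$$
|v^\varepsilon-v^*|\le\varepsilon\quad\text{on }[T_0,T]\times[0,L].
$$
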